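# A Short Proof of the Complexity Bounds for Decentralized Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadiev, Dvinskikh, Beznosikov and Gasnikov bounded the numbers of communications and local gradient calls needed for personalized federated learning on a network. We derive their bounds, with one accuracy-dependent logarithm fewer, from a single inequality for a step of Nesterov's method, Jensen's inequality and a Chebyshev polynomial. The argument has no restarts, no auxiliary problems and no inner accuracy. Since their theorem names a particular algorithm, we also give a short direct proof for that algorithm. Neither proof imports a convergence theorem.

**Keywords:** Federated Learning, Decentralized Optimization, Gradient Sliding

## 1 Introduction

In personalized federated learning, each of $n$ nodes trains its own model $x_k\in\mathbb R^d$, and a penalty keeps the models close to one another [5]. For a network without a server, Sadiev, Dvinskikh, Beznosikov and Gasnikov [14] study the problem

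$$\min_{x\in\mathbb R^{nd}}F(x)=f(x)+g(x),\qquad f(x)=\sum_{k=1}^n f_k(x_k),\quad g(x)=\frac\lambda2\langle x,Wx\rangle. \tag{1}$$

Here $\lambda\ge0$ and $W=\hat W\otimes I_d$. The gossip matrix $\hat W$ is symmetric and positive semidefinite, its kernel is spanned by the all-ones vector, and its off-diagonal entries are supported on the edges of the network. A multiplication by $W$ costs one *communication*. An evaluation of $\nabla f$ costs one *local call*.

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $\lambda^+_{\min}(W)$ be the least positive eigenvalue of $W$, and put

$$S=\lambda W,\qquad \beta=\lambda\lambda_{\max}(W),\qquad \chi=\frac{\lambda_{\max}(W)}{\lambda_{\min}^+(W)},\qquad \Gamma=\min\left\{\sqrt{1+\frac\beta\mu},\sqrt{\frac{L\chi}\mu}\right\}.$$

The spectrum of $S$ lies in $\{0\}\cup[\beta/\chi,\beta]$. Let $x^*$ minimize $F$, and call $x$ an $\varepsilon$-solution if $F(x)-F(x^*)\le\varepsilon$. We fix a starting point $x^0$ and a number $R\ge\|x^0-x^*\|$, enlarged if necessary so that $\mu R^2\ge2\varepsilon$.

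The main result of [14] is its Theorem 3. It states that the Restarted Accelerated Meta-Algorithm [4], with parameter $H$ and with auxiliary problems solved to accuracy $\delta=\varepsilon\mu/(864^2(L+\beta+H)^2)$, finds an $\varepsilon$-solution at cost

$$N^{\rm comm}=O\left(\Gamma\log\frac{R^2}\varepsilon\log\frac1\delta\right),\qquad N^{\rm loc}=O\left(\sqrt{\frac L\mu}\log\frac{R^2}\varepsilon\log\frac1\delta\right). \tag{2}$$

As in the journal version [13], we have absorbed a factor $1/n$ into the $f_k$ and restored the factor $\chi$, which appears in the proof in [14] but not in the displayed bound. Remark 1 shows that both corrections are necessary and explains the term $1$ in $\Gamma$.

The proofs in [13, 14] rest on the theory of the inexact meta-algorithm [4, 16], on a second convergence theorem for the inner solver, and on splitting each auxiliary problem along $\operatorname{Ker}W$. In Sections 2 and 3 we prove (2), in a sharper form, without any of these. The idea is to give each summand its own copy of Nesterov's method, with its own step size and its own energy. The two copies exchange energy, and Jensen's inequality shows that the exchange creates none.

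Section 4 proves the theorem for the algorithm and the accuracy $\delta$ of [14]. It is independent of Sections 2 and 3, so a reader needs only one of the two arguments.

The closest earlier work is the accelerated gradient sliding of Lan and Ouyang [9], from which we take the nesting of two accelerated loops and the averaging of inner iterates. Their analysis coordinates seven parameter sequences and handles strong convexity by restarts. Kovalev et al. [7] have a shorter outer analysis, but import an inner method that reduces the gradient norm at rate $O(1/T^2)$. Restart-free sliding with a nonsmooth summand is studied in [18]. The bounds of [7, 9] do not give the term $\sqrt{L\chi/\mu}$. After dualizing the penalty, that term is covered by the general recursive method of Kovalev and Borodich [8], so we claim novelty for the proof and not for the rates.

Lemma 1 is the usual energy estimate for Nesterov's method [11], written as a dissipation inequality in the spirit of [2, 6]. Preconditioning by a shifted graph Laplacian appears in [17], where the exact inverse is applied by all-to-all communication. For Chebyshev gossip and polynomial preconditioning see [15] and [3].

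## 2 Sliding by Energy Exchange

In this section the inner product is arbitrary, and gradients and norms refer to it. For $0<\nu\le\Lambda$, write $\varphi\in\mathcal F(\nu,\Lambda)$ if

$$\frac\nu2\|v\|^2\le\varphi(x+v)-\varphi(x)-\langle\nabla\varphi(x),v\rangle\le\frac\Lambda2\|v\|^2\qquad\text{for all }x,v.$$

### 2.1 One Step

Fix $\varphi\in\mathcal F(\nu,\Lambda)$ and a step size $\tau>0$. A *state* is a pair $(x,z)$. Its *force* is the affine map

$$G(u)=\nabla\varphi(y)+\nu(u-y)+\frac\nu\tau(u-z),\qquad\text{where } y=\frac{x+\tau z}{1+\tau}.$$

Forming $G$ costs one gradient, and its linear part is a positive multiple of the identity. To *advance the state by $u$* is to replace it with $\left(\frac{x+\tau u}{1+\tau},u\right)$. Nesterov's method advances by the zero of $G$, but we leave $u$ free.

The *energy* of a state relative to a point $x^*$, which need not minimize $\varphi$, is

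$$E=\varphi(x)-\varphi(x^*)-\langle\nabla\varphi(x^*),x-x^*\rangle+\frac\nu2\|z-x^*\|^2\ \ge\ \frac\nu2\|z-x^*\|^2 .$$

**Lemma 1.** *Let $\tau\le\sqrt{\nu/\Lambda}$. For every $u$, the energy $E^+$ after advancing by $u$ satisfies*

$$(1+\tau)E^+-E\le\tau\langle G(u)-\nabla\varphi(x^*),\,u-x^*\rangle .$$

*Proof.* Both sides are unchanged if we translate the space or subtract an affine function from $\varphi$. So assume $x^*=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The point $x^+=(x+\tau u)/(1+\tau)$ satisfies

$$(1+\tau)(x^+-y)=\tau(u-z)=(x-y)-\tau y+\tau u .$$

Smoothness with $\Lambda\tau^2\le\nu$, followed by strong convexity, gives

$$\begin{aligned}(1+\tau)\varphi(x^+)&\le\big[\varphi(y)+\langle\nabla\varphi(y),x-y\rangle\big]+\tau\big[\varphi(y)-\langle\nabla\varphi(y),y\rangle\big]+\tau\langle\nabla\varphi(y),u\rangle+\frac\nu2\|u-z\|^2\\&\le\varphi(x)-\frac{\tau\nu}2\|y\|^2+\tau\langle\nabla\varphi(y),u\rangle+\frac\nu2\|u-z\|^2 .\end{aligned}$$

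The identity $2\langle u-v,u\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2$, for $v=y$ and $v=z$, gives

$$\tau\langle G(u),u\rangle\ge\tau\langle\nabla\varphi(y),u\rangle+\frac{\tau\nu}2\big(\|u\|^2-\|y\|^2\big)+\frac\nu2\big(\|u\|^2-\|z\|^2+\|u-z\|^2\big).$$

Subtracting this inequality from the previous one proves the lemma. $\square$

### 2.2 Two Step Sizes

Let $F=\varphi_1+\varphi_2$ with $\varphi_i\in\mathcal F(\nu,\Lambda_i)$, and let $x^*$ minimize $F$. Put

$$\theta=\sqrt{\nu/\Lambda_2},\qquad m=\left\lceil\sqrt{\Lambda_1/\Lambda_2}\,\right\rceil,\qquad \tau=(1+\theta)^{1/m}-1,\qquad \omega_t=\frac{\tau(1+\tau)^{t-1}}\theta .$$

Then $\omega_1+\dots+\omega_m=1$, and Bernoulli's inequality gives $\tau\le\theta/m\le\sqrt{\nu/\Lambda_1}$.

> **Algorithm 1.** State 1 uses $(\varphi_1,\tau)$ and state 2 uses $(\varphi_2,\theta)$. Both start at $(x^{\rm in},x^{\rm in})$. Repeat the following round $K\ge1$ times.
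>
> 1. Form the force $G_2$ of state 2.
> 2. For $t=1,\dots,m$: form the force $G_1$ of state 1, solve $G_1(u_t)+G_2(u_t)=0$, and advance state 1 by $u_t$.
> 3. Advance state 2 by $\bar u=\sum_t\omega_tu_t$.
>
> **Output:** the last $\bar u$, denoted $x^{\rm out}$.

Solving for $u_t$ is a division by a scalar. A round therefore consists of $m$ gradients of $\varphi_1$, one gradient of $\varphi_2$, and linear combinations with fixed coefficients.

**Theorem 1.** *The output of Algorithm 1 satisfies*

$$F(x^{\rm out})-F(x^*)\le\frac{2(\Lambda_1+\Lambda_2)}{\nu}\,e^{-K\theta/2}\,\big(F(x^{\rm in})-F(x^*)\big).$$

*Proof.* Fix a round. The function $q(u)=\langle G_2(u)-\nabla\varphi_2(x^*),u-x^*\rangle$ is a convex quadratic. Let $E_1^t$ be the energy of state 1 after step $t$. Since $G_1(u_t)=-G_2(u_t)$ and $\nabla\varphi_1(x^*)=-\nabla\varphi_2(x^*)$, Lemma 1 gives

$$(1+\tau)E_1^t-E_1^{t-1}\le-\tau q(u_t).$$

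Multiply by $(1+\tau)^{t-1}$, sum over $t$, and apply Jensen's inequality:

$$(1+\theta)E_1^m-E_1^0\le-\theta\sum_t\omega_tq(u_t)\le-\theta q(\bar u).$$

For state 2, Lemma 1 reads $(1+\theta)E_2^+-E_2\le\theta q(\bar u)$. Adding, we see that each round divides $V=E_1+E_2$ by at least $1+\theta\ge e^{\theta/2}$.

Since $F$ is $2\nu$-strongly convex, initially

$$V=F(x^{\rm in})-F(x^*)+\nu\|x^{\rm in}-x^*\|^2\le2\big(F(x^{\rm in})-F(x^*)\big).$$

At the end, $F(x^{\rm out})-F(x^*)\le\frac{\Lambda_1+\Lambda_2}2\|x^{\rm out}-x^*\|^2\le\frac{\Lambda_1+\Lambda_2}\nu V$. $\square$

## 3 Main Results. Complexity without Auxiliary Problems

We use one classical fact [12, Section 6.11]. For $0<a\le b$ and an integer $j\ge1$, there is a polynomial $c$ of degree at most $j$ such that

$$c(0)=1,\qquad |c(t)|\le2e^{-2j\sqrt{a/b}}\quad\text{for }t\in[a,b]. \tag{3}$$

It is a rescaled Chebyshev polynomial, or $1-t/a$ if $a=b$. From now on, all constants in $O(\cdot)$ are absolute.

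**Theorem 2.** *Let Assumption 1 hold and let $\ell=\log\frac{18L^2R^2}{\mu\varepsilon}$. For every $\lambda\ge0$, an $\varepsilon$-solution of (1) can be computed with*

$$N^{\rm comm}=O\left(\Gamma\,\ell\,\log\Big(2+\frac\beta L\Big)\right),\qquad N^{\rm loc}=O\left(\sqrt{\frac L\mu}\;\ell\right).$$

Here $\ell$ differs from $\log(R^2/\varepsilon)$ by a term depending only on $L$ and $\mu$. Compared with (2), the factor $\log(1/\delta)$ disappears from $N^{\rm loc}$. In $N^{\rm comm}$ it is replaced by a factor independent of $\varepsilon$.

*Proof.* **Case 1: $\beta\ge L$.** We choose an inner product in which the condition number of $F$ does not depend on the penalty. Put

$$\kappa=\frac{2L+\beta}{2L+\beta/\chi}\le\min\left\{\frac{2\beta}L,\chi\right\},\qquad j=\left\lceil\sqrt\kappa\log\frac{2\beta}L\right\rceil .$$

Take $c$ from (3) for the interval $[2L+\beta/\chi,\,2L+\beta]$, on which $|c|\le L^2/(2\beta^2)$. Define

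$$\rho(t)=-\frac t{2L}\,c(2L+t),\qquad p(t)=\frac{1-\rho(t)}{2L+t}.$$

Since $\rho(-2L)=1$, the function $p$ is a polynomial of degree at most $j$. At every eigenvalue $t$ of $S$, including $t=0$, we have $|\rho(t)|\le\frac L{4\beta}\le\frac L{3L+t}$, and hence $\frac1{3L+t}\le p(t)\le\frac1{L+t}$. Thus $P=p(S)$ is positive definite and

$$LI+S\preceq P^{-1}\preceq3LI+S. \tag{4}$$

Assumption 1 gives

$$\tfrac12\langle v,(\mu I+S)v\rangle\le F(x+v)-F(x)-\langle\nabla F(x),v\rangle\le\tfrac12\langle v,(LI+S)v\rangle. \tag{5}$$

By (4) and (5), $F\in\mathcal F(\frac\mu{3L},1)$ for the inner product $\langle\cdot,P^{-1}\cdot\rangle$. The gradient for this inner product is $P\nabla F$, which costs one local call and at most $j+1$ communications.

Start from $x^{\rm in}=x^0-P\nabla F(x^0)$. This step minimizes the upper bound $F(x^0)+\langle\nabla F(x^0),v\rangle+\frac12\langle v,P^{-1}v\rangle$ on $F(x^0+v)$. Comparing with $v=x^*-x^0$ and using (5) and (4), we get

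$$F(x^{\rm in})-F(x^*)\le\tfrac12\langle v,(P^{-1}-S)v\rangle\le\tfrac32LR^2 .$$

Apply Theorem 1 in the new inner product with $\varphi_1=\varphi_2=F/2$, $\nu=\frac\mu{6L}$ and $\Lambda_1=\Lambda_2=\frac12$. Then $m=1$ and $\theta=\sqrt{\mu/(3L)}$, and $K=\lceil2\ell/\theta\rceil$ rounds suffice. The cost is $O(K)$ local calls and $O(Kj)$ communications. Since $\sqrt{L\kappa/\mu}\le\sqrt2\,\Gamma$, both bounds follow.

**Case 2: $\beta<L$.** Apply Theorem 1 in the standard inner product with $x^{\rm in}=x^0$ and

$$\varphi_1=f-\frac\mu4\|\cdot\|^2,\quad\varphi_2=g+\frac\mu4\|\cdot\|^2,\qquad\nu=\frac\mu2,\quad\Lambda_1=L,\quad\Lambda_2=\beta+\frac\mu2 .$$

We have $F(x^0)-F(x^*)\le LR^2$ and $2(\Lambda_1+\Lambda_2)/\nu\le10L/\mu$, so again $K=\lceil2\ell/\theta\rceil$ rounds suffice. They use $K=O(\sqrt{1+\beta/\mu}\;\ell)$ communications, which is $O(\Gamma\ell)$ because $1+\beta/\mu\le2L\chi/\mu$. Since $\Lambda_2\le\frac32L$, we have $m=O(\sqrt{L/\Lambda_2})$. The number of local calls is therefore $Km=O(\sqrt{L/\mu}\;\ell)$. $\square$

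*Remark 1 (on the statement of (2)).* The term $1$ in $\Gamma$ matters only when $\beta<\mu$. In that range our communication counts, here and in Section 4, have no factor $\log(1/\delta)$. They therefore imply the bound without the $1$ for each $\lambda>0$ and all small $\varepsilon$.

The two corrections taken from [13] are forced. Let $\hat W$ be the Laplacian of a path, and take $d=1$, $\lambda=2n^2$, $x^0=0$, $f_1(t)=(t-1)^2/2$ and $f_k(t)=t^2/2$ for $k>1$. The optimality conditions give $\sum_kx_k^*=1$ and $\lambda(x_k^*-x_{k+1}^*)=\sum_{i>k}x_i^*$. Hence the $x_k^*$ are positive and decreasing, and $x_n^*\ge\frac1n-\frac n\lambda=\frac1{2n}$. Node $n$ holds only zeros until $n-1$ communications have taken place, so accuracy $\varepsilon=1/(10n^2)$ requires that many. Without $\chi$, the bound would be $O(\log^2n)$. If the factor $1/n$ were not absorbed into $L$ and $\mu$, the bound applied to $F/n$ would be $O(\sqrt n\log^2n)$.

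## 4 The Accelerated Meta-Algorithm

We now prove the theorem for the method of [14]. The potential below is that of Monteiro and Svaiter [10], and similar treatments of the error appear in [1] and [7, Lemma 1]. One lemma serves for both the outer and the inner loop, which are nested as in [16]. A suitable inner starting point replaces the splitting along $\operatorname{Ker}W$.

Let $F=h_1+h_2$ be $\mu$-strongly convex, where $h_i$ is convex with an $L_i$-Lipschitz gradient. Let $H\ge\max\{2L_1,\mu\}$ and $M=L_1+L_2+H$. The run length and the meaning of $\delta$ below are those specified in [13].

> **Algorithm 2 (one run of the meta-algorithm).** Given $z_0$, put $y_0=z_0$, $A_0=0$ and $K=\lceil\sqrt{32H/\mu}\rceil$. For $k=0,\dots,K-1$:
>
> 1. Let $a>0$ solve $2Ha^2=A_k+a$. Put $A_{k+1}=A_k+a$ and $w_k=(A_ky_k+az_k)/A_{k+1}$.
> 2. Find $y_{k+1}$ with $\|y_{k+1}-\hat y\|^2\le\delta$, where $\hat y$ minimizes
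> $$\psi_k(y)=\langle\nabla h_1(w_k),y\rangle+h_2(y)+\tfrac H2\|y-w_k\|^2 .$$
> 3. Put $z_{k+1}=z_k-a\nabla F(y_{k+1})$.
>
> **Output:** $y_K$. In the restarted method, this is the input of the next run.

**Lemma 2.** *If $\|z_0-x^*\|\le r$ and $0\le\delta\le\mu^2r^2/(400M^2)$, then*

$$F(y_K)-F(x^*)\le\frac{\mu r^2}4,\qquad\|y_K-x^*\|^2\le\frac{r^2}2,\qquad\|w_k-x^*\|^2\le\frac{4Hr^2}\mu\quad(0\le k<K).$$

*Proof.* Put $e=y_{k+1}-w_k$ and $v=\nabla F(y_{k+1})$. Then

$$v+He=\nabla\psi_k(y_{k+1})+\nabla h_1(y_{k+1})-\nabla h_1(w_k),$$

so $\|v+He\|^2\le2M^2\delta+H^2\|e\|^2$. Expanding the square gives $2H\langle v,e\rangle+\|v\|^2\le2M^2\delta$.

Let $U_k=A_k(F(y_k)-F(x^*))+\frac12\|z_k-x^*\|^2$. Bounding $F(y_k)$ and $F(x^*)$ below by the tangent plane at $y_{k+1}$, we get

$$U_{k+1}-U_k\le\langle v,A_{k+1}y_{k+1}-A_ky_k-az_k\rangle+\frac{a^2}2\|v\|^2=A_{k+1}\left(\langle v,e\rangle+\frac{\|v\|^2}{4H}\right)\le\frac{A_{k+1}M^2\delta}H .$$

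The increment $\sqrt{A_{k+1}}-\sqrt{A_k}=a/(\sqrt{A_{k+1}}+\sqrt{A_k})$ lies between $(8H)^{-1/2}$ and $(2H)^{-1/2}$. Hence $4/\mu\le A_K\le K^2/(2H)$. Since $K\le7\sqrt{H/\mu}$ and $H\ge\mu$, for all $k\le K$ we have

$$U_k\le\frac{r^2}2+\frac{K^3M^2\delta}{2H^2}\le\frac{r^2}2+\frac{343M^2\delta}{2\mu^2}\le r^2 .$$

The case $k=K$, together with strong convexity, gives the first two claims. Also $\|z_k-x^*\|^2\le2r^2$. For $k\ge1$ we have $A_k\ge A_1=1/(2H)$, so $\|y_k-x^*\|^2\le4Hr^2/\mu$. The third claim follows because $w_k$ is a convex combination of $y_k$ and $z_k$. $\square$

**Theorem 3 ([14, Theorem 3]).** *Let Assumption 1 hold. Take $(h_1,h_2)=(f,g)$ if $\beta\ge L$ and $(h_1,h_2)=(g,f)$ otherwise, and let*

$$H=2\max\{\mu,\min\{L,\beta\}\},\qquad 0<\delta\le\frac{\varepsilon\mu}{400(L+\beta+H)^2}.$$

*Then $s=\lceil\log_2(\mu R^2/\varepsilon)\rceil$ runs of Algorithm 2 from $x^0$ give an $\varepsilon$-solution of (1), whichever $\delta$-accurate points are chosen in step 2. Such points can be computed so that in total*

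$$N^{\rm comm}=O\left(\Gamma\log\frac{\mu R^2}\varepsilon\log\frac{R^2}\delta\right),\qquad N^{\rm loc}=O\left(\sqrt{\frac L\mu}\log\frac{\mu R^2}\varepsilon\log\frac{R^2}\delta\right).$$

This is (2) with the logarithms written in scale-invariant form. The range of $\delta$ contains the values used in [13] and [14].

*Proof.* Here $M=L+\beta+H$. For $i=0,\dots,s-1$, Lemma 2 applies inductively to run $i$ with $r^2=2^{-i}R^2\ge\varepsilon/\mu$. The final gap is at most $2^{1-s}\mu R^2/4\le\varepsilon$. There are $sK=O(s\sqrt{H/\mu})$ iterations, each with two evaluations of $\nabla h_1$.

To carry out step 2, start from $u=w_k-\nabla F(w_k)/H$. The function $\psi_k$ is $H$-strongly convex and $\nabla\psi_k(w_k)=\nabla F(w_k)$, so both $u$ and $\hat y$ lie within $\|\nabla F(w_k)\|/H$ of $w_k$. The bound on $w_k$ in Lemma 2, which depends only on earlier steps, gives

$$\|u-\hat y\|^2\le\frac{4M^2}{H^2}\|w_k-x^*\|^2\le\frac{16M^2R^2}{\mu^2}\le\frac{R^4}\delta .$$

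Apply Algorithm 2 to the sum $\psi_k+0$, with $2M$ in place of $H$ and a strong convexity constant $\sigma$ of $\psi_k$ in place of $\mu$. Its step 2 is now an explicit gradient step, so Lemma 2 applies with zero error and each run halves the squared distance to $\hat y$. Accuracy $\delta$ thus costs $O(\sqrt{M/\sigma}\log(R^2/\delta))$ evaluations of $\nabla h_2$, and no further evaluations of $\nabla h_1$. The total number of evaluations of $\nabla h_2$ is

$$O\left(s\sqrt{\frac{HM}{\mu\sigma}}\,\log\frac{R^2}\delta\right). \tag{6}$$

**Case 1: $\beta\ge L$.** Here $H=2L$, so $N^{\rm loc}=O(s\sqrt{L/\mu})$. With $\bar w=w_k-\nabla f(w_k)/H$ we have $\nabla\psi_k(y)=Sy+H(y-\bar w)$. The affine space $X=\bar w+\operatorname{Im}W$ contains $u=\bar w-Sw_k/H$ and $\hat y=\bar w-S\hat y/H$, and $\nabla\psi_k$ maps $X$ into $\operatorname{Im}W$. The inner method therefore runs inside $X$ without any projection, and on $X$ we may take $\sigma=H+\beta/\chi$. Since $M\le4\beta$, we get $M/\sigma\le4\min\{\beta/L,\chi\}$, and (6) gives the bound on $N^{\rm comm}$.

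**Case 2: $\beta<L$.** Here $N^{\rm comm}=O(s\sqrt{H/\mu})=O(s\Gamma)$. Take $\sigma=H$. Since $M\le4L$, (6) gives the bound on $N^{\rm loc}$. $\square$
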